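# A short proof of the random matrix limit for random approximate $t$-designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dulian and Sawicki showed that, for fixed $d$ and $t$, the rescaled moment operator of a growing Haar random gate-set in $U(d)$ is described in the limit by independent Ginibre, GOE or GUE blocks. We derive this theorem from the variance of a single real function on $U(d)$. The four ensembles and the independence of the blocks are then read off from one density. We also reprove their three main theorems about the limiting model: two tail bounds, and the almost sure attainment of the supremum over $t$. Here an elementary count of representations replaces partition asymptotics and exponential integrals, and gives a stronger bound. Nothing is claimed about the spectral gap of a gate-set of fixed size.

## 1 Introduction and Main Results

An approximate $t$-design is a distribution of quantum gates whose moments up to order $t$ are close to those of the Haar measure. Such distributions are used in randomized benchmarking [1] and decoupling [2], and they are closely tied to epsilon-nets [3]. A natural way to obtain one is to draw finitely many gates at random. The quality of the resulting design was estimated in [4] and, by matrix concentration, in [5]. Dulian and Sawicki [6] identified its limiting distribution as the number of gates grows. This paper gives a shorter route to their results.

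Fix $d\ge2$, and let $U_1,\dots,U_n$ be independent samples from the Haar probability measure $\mu$ on $U(d)$. There are two settings, which we distinguish by a constant $c$:

- the *Haar random gate-set* $\mathcal S=\{U_1,\dots,U_n\}$, for which $c=1$;
- the *symmetric Haar random gate-set* $\mathcal S=\{U_1^{\pm1},\dots,U_n^{\pm1}\}$, for which $c=\sqrt2$.

Thus $|\mathcal S|=c^2n$ almost surely. Let $\nu_{\mathcal S}$ be the uniform measure on $\mathcal S$. Its quality as a $t$-design is measured by the operator norm

$$
\delta(\nu_{\mathcal S},t)=\|T_{\nu_{\mathcal S},t}-T_{\mu,t}\|,\qquad T_{\nu,t}=\int d\nu(U)\,U^{\otimes t}\otimes\bar U^{\otimes t}.
$$

As recalled in Section 2, this is the largest of the norms of the blocks

$$
T_{\nu_{\mathcal S},\lambda}=\frac1{|\mathcal S|}\sum_{U\in\mathcal S}\pi_\lambda(U),\qquad \lambda\in\Lambda_t^{\rm ess}.
$$

Here $\pi_\lambda$ runs over the nontrivial irreducible constituents of $U^{\otimes t}\otimes\bar U^{\otimes t}$, taken up to complex conjugation. We write $d_\lambda=\dim\pi_\lambda$, and set $\beta_\lambda=1$ if $\pi_\lambda$ is real and $\beta_\lambda=2$ if it is complex.

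The four standard ensembles of $N\times N$ matrices that appear in the limit all have density proportional to

$$
\exp\Big(-\frac{\beta N}{2c^2}\operatorname{Tr}A^\dagger A\Big)\tag{1}
$$

on the following spaces.

| | $\beta=1$: real entries | $\beta=2$: complex entries |
|---|---|---|
| $c=1$: all matrices | real Ginibre, $\mathrm{RG}_N$ | complex Ginibre, $\mathrm{CG}_N$ |
| $c=\sqrt2$: self-adjoint matrices | $\mathrm{GOE}_N$ | $\mathrm{GUE}_N$ |

The *model* of [6] is a family of independent matrices $T_\lambda$, indexed by $\Lambda^{\rm ess}=\bigcup_t\Lambda_t^{\rm ess}$. The matrix $T_\lambda$ has density (1) with $N=d_\lambda$ and $\beta=\beta_\lambda$. Put

$$
\delta(t)=\max_{\lambda\in\Lambda_t^{\rm ess}}\|T_\lambda\|,\qquad \delta=\sup_t\delta(t).
$$

The theorems below hold in both settings and for every $d\ge2$. They are numbered as in [6], and the first is the main one.

**Theorem 1.** *Fix $t\ge1$. As $n\to\infty$,*

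$$
\sqrt{|\mathcal S|}\bigoplus_{\lambda\in\Lambda_t^{\rm ess}}T_{\nu_{\mathcal S},\lambda}\ \longrightarrow\ \bigoplus_{\lambda\in\Lambda_t^{\rm ess}}T_\lambda\qquad\text{in distribution.}
$$

*In particular, each rescaled block converges to its ensemble, the limiting blocks are independent, and $\sqrt{|\mathcal S|}\,\delta(\nu_{\mathcal S},t)\to\delta(t)$ in distribution.*

The proof in [6], which is the only one we know of, introduces four vectorizations and computes four covariance matrices entry by entry. It then returns to the orthogonality relations to obtain independence.

Our proof, in Section 3, has the same two classical inputs, Schur orthogonality and the central limit theorem. The difference is that we keep the redundant conjugate blocks. Pairing with a test matrix then gives a function $f$ that is automatically real, so its variance is $\int|f|^2d\mu$, and Parseval's identity evaluates this at once. The parameter $\beta_\lambda$ is simply the size of the set $\{\pi_\lambda,\bar\pi_\lambda\}$. Independent complex Ginibre blocks were obtained earlier from Schur orthogonality by Adamczak [7, Proposition 3.3], for Gaussian functions on finite groups, following the abelian work of Meckes [8].

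The other three theorems concern the model, and are proved in Section 4.

**Theorem 2.** *For all $t\ge1$ and $\epsilon>0$,*

$$
\mathbb P(\delta(t)>2+\epsilon)\le\frac12\sum_{\lambda\in\Lambda_t^{\rm ess}}e^{-\beta_\lambda d_\lambda\epsilon^2/(2c^2)}.
$$

**Theorem 3.** *Almost surely, $\delta=\delta(t)$ for some finite (random) $t$.*

**Theorem 4.** *For all $\epsilon>0$,*

$$
\mathbb P(\delta>2+\epsilon)\le\binom{d+1}{2}\,e^{-d(d+1)\epsilon^2/(4c^2)}.\tag{2}
$$

*If $d=2$, then also*

$$
\mathbb P(\delta>2+\epsilon)\le\frac{e^{-\epsilon^2/(2c^2)}}{2(e^{\epsilon^2/c^2}-1)}.\tag{3}
$$

Inequality (2) is stronger than its counterpart in [6], and it needs no lower bound on $\epsilon$. The original argument uses estimates for partition numbers, the dimension bound of [9] and estimates of exponential integrals. We replace all of these by Lemma 5, which orders the representations so that the $m$-th has dimension at least $m$.

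Theorems 2–4 also use two properties of a single Gaussian matrix, collected in Lemma 6 and proved in the Appendix. The first is quoted from the literature in [6]. The second supplies a step that is missing from the proof of Theorem 3 there: one has to exclude that the norms $\|T_\lambda\|$ approach $2$ from below without reaching it. Neither is needed for Theorem 1.

Statements labelled as Facts are cited without proof.

## 2 Moment operators

Let $\Lambda$ be the set of nonzero integer sequences $\lambda_1\ge\dots\ge\lambda_d$ with sum zero. Let $\Lambda_t\subset\Lambda$ consist of those whose positive entries add up to at most $t$. We write $\pi_\lambda$ for the irreducible unitary representation of $U(d)$ with highest weight $\lambda$, and put $\lambda^*=-(\lambda_d,\dots,\lambda_1)$.

**Fact 1** ([10, 11]). *The nontrivial irreducible constituents of $U^{\otimes t}\otimes\bar U^{\otimes t}$ are the pairwise inequivalent representations $\pi_\lambda$, $\lambda\in\Lambda_t$. The conjugate of $\pi_\lambda$ is equivalent to $\pi_{\lambda^*}$, and if $\lambda=\lambda^*$ then $\pi_\lambda$ is real in a suitable orthonormal basis. The dimension is given by Weyl's formula*

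$$
d_\lambda=\prod_{i<j}\Big(1+\frac{\lambda_i-\lambda_j}{j-i}\Big).
$$

We may therefore choose orthonormal bases in which

$$
\pi_{\lambda^*}(U)=\overline{\pi_\lambda(U)}\qquad\text{for all }\lambda\in\Lambda.\tag{4}
$$

Let $\Lambda^{\rm ess}$ contain one element of each set $\{\lambda,\lambda^*\}$, and let $\Lambda_t^{\rm ess}=\Lambda^{\rm ess}\cap\Lambda_t$. Note that $\beta_\lambda=|\{\lambda,\lambda^*\}|$.

The operators $T_{\nu_{\mathcal S},t}$ and $T_{\mu,t}$ agree on the trivial constituents, and $T_{\mu,t}$ vanishes on the others. Conjugate blocks have equal norms, so

$$
\delta(\nu_{\mathcal S},t)=\max_{\lambda\in\Lambda_t^{\rm ess}}\|T_{\nu_{\mathcal S},\lambda}\|.\tag{5}
$$

The next lemma is used only in Section 4.

**Lemma 5.** *Let $D=\binom{d+1}2$. There is an enumeration $\lambda^{(1)},\lambda^{(2)},\dots$ of $\Lambda$ such that $d_{\lambda^{(m)}}\ge\max(m,D)$ for every $m$.*

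*Proof.* Put $h=h(\lambda)=\lambda_1-\lambda_d$. For $1\le r\le d-1$, the intervals $[i,i+r]$ with $1\le i\le d-r$ cover $[1,d]$, so $\sum_i(\lambda_i-\lambda_{i+r})\ge h$. Group the factors in Weyl's formula by $r=j-i$, and use $\prod(1+x_i)\ge1+\sum x_i$ for $x_i\ge0$. This gives

$$
d_\lambda\ge\prod_{r=1}^{d-1}\Big(1+\frac hr\Big)=\binom{h+d-1}{d-1}.\tag{6}
$$

Since $h\ge2$, the right side is at least $D$.

The same binomial coefficient counts the $(d-1)$-tuples of nonnegative integers with sum at most $h$. A weight $\eta\in\Lambda$ is determined by its gaps $\eta_i-\eta_{i+1}$, which add up to $h(\eta)$. Hence at most $d_\lambda$ weights satisfy $h(\eta)\le h(\lambda)$, and any enumeration by nondecreasing $h$ works. ∎

Inequality (6) is the type $A$ case of a theorem of Goldstein, Guralnick and Stong [9], whose proof also sorts the roots by $j-i$. Guralnick, Larsen and Manack [12] proved, by a different and partly computational method, that every compact simple Lie group has at most $m$ irreducible representations of dimension at most $m$.

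## 3 Asymptotic behaviour for large gate-sets

### 3.1 Tools

**Fact 2** (Schur orthogonality [13]). *The constant function $1$ and the functions $\sqrt{d_\lambda}\,[\pi_\lambda(U)]_{ij}$, for $\lambda\in\Lambda$ and $1\le i,j\le d_\lambda$, are orthonormal in $L^2(\mu)$.*

**Fact 3** (Central limit theorem and Cramér–Wold device [14]). *If $\xi_1,\xi_2,\dots$ are i.i.d. real random variables with mean $0$ and variance $\sigma^2$, then $n^{-1/2}\sum_{k\le n}\xi_k\to N(0,\sigma^2)$ in distribution. Random vectors $X_n$ in a finite-dimensional Euclidean space converge in distribution to $Z$ if $\langle A,X_n\rangle\to\langle A,Z\rangle$ in distribution for every $A$.*

### 3.2 Haar random and symmetric Haar random gate-sets

*Proof of Theorem 1.* Let $V$ be the real vector space of families $A=(A_\lambda)_{\lambda\in\Lambda_t}$ of complex $d_\lambda\times d_\lambda$ matrices with $A_{\lambda^*}=\overline{A_\lambda}$. In the symmetric setting we also require $A_\lambda^\dagger=A_\lambda$. By (4), the family

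$$
X_n=\big(\sqrt{|\mathcal S|}\,T_{\nu_{\mathcal S},\lambda}\big)_{\lambda\in\Lambda_t}
$$

lies in $V$. For $A,B\in V$ define

$$
\langle A,B\rangle=\sum_{\lambda\in\Lambda_t}d_\lambda\operatorname{Tr}(A_\lambda^\dagger B_\lambda),\qquad f_A(U)=\sum_{\lambda\in\Lambda_t}d_\lambda\operatorname{Tr}\big(A_\lambda^\dagger\pi_\lambda(U)\big).
$$

Complex conjugation only permutes the terms of these sums, so both are real. Hence $V$ is a Euclidean space, and Fact 2 gives

$$
\int f_A\,d\mu=0,\qquad\int f_A^2\,d\mu=\int|f_A|^2\,d\mu=\langle A,A\rangle.
$$

In the symmetric setting, self-adjointness of the $A_\lambda$ gives $f_A(U^{-1})=\overline{f_A(U)}=f_A(U)$. So in both settings

$$
\langle A,X_n\rangle=\frac1{\sqrt{|\mathcal S|}}\sum_{U\in\mathcal S}f_A(U)=\frac c{\sqrt n}\sum_{k=1}^nf_A(U_k)\ \longrightarrow\ N\big(0,c^2\langle A,A\rangle\big).
$$

By Fact 3, $X_n$ converges in distribution to the Gaussian vector in $V$ whose density is proportional to

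$$
\exp\Big(-\frac{\langle A,A\rangle}{2c^2}\Big)=\prod_{\lambda\in\Lambda_t^{\rm ess}}\exp\Big(-\frac{\beta_\lambda d_\lambda}{2c^2}\operatorname{Tr}A_\lambda^\dagger A_\lambda\Big).
$$

The blocks $A_\lambda$ with $\lambda\in\Lambda_t^{\rm ess}$ are free linear coordinates on $V$. They are real if $\lambda=\lambda^*$ and complex otherwise, and they are self-adjoint in the symmetric setting. The last display is therefore the product of the densities (1), which is the joint law of the independent matrices $T_\lambda$. The statement about $\delta(\nu_{\mathcal S},t)$ follows from (5) and the continuity of the norm. ∎

## 4 Properties of the random matrix model

We use Gaussian concentration in the following form. It combines the isoperimetric inequality with the fact that the median of a convex function of a Gaussian vector is at most its mean.

**Fact 4** ([15, 16]). *Let $g$ be a standard Gaussian vector in a Euclidean space, and let $F$ be convex and $L$-Lipschitz. Then, for $\epsilon>0$,*

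$$
\mathbb P\big(F(g)>\mathbb EF(g)+\epsilon\big)\le\tfrac12e^{-\epsilon^2/(2L^2)}.
$$

**Lemma 6.** *Let $H_N$ have density (1).*

*(a) In all four ensembles, $\mathbb E\|H_N\|\le2$ for $N\ge3$.*

*(b) For $\mathrm{RG}_N$ and $\mathrm{GOE}_N$, $\liminf_{N\to\infty}\mathbb P(\|H_N\|>2)>0$.*

The proof is in the Appendix. In this section we abbreviate $s=\epsilon^2/(2c^2)$.

*Proof of Theorem 2.* By (1), $T_\lambda$ is $c/\sqrt{\beta_\lambda d_\lambda}$ times a standard Gaussian vector for the Hilbert–Schmidt norm. The operator norm is convex and is $1$-Lipschitz for that norm. Since $d_\lambda\ge D\ge3$, Fact 4 and Lemma 6(a) give

$$
\mathbb P(\|T_\lambda\|>2+\epsilon)\le\tfrac12e^{-s\beta_\lambda d_\lambda}.\tag{7}
$$

Now sum over $\lambda\in\Lambda_t^{\rm ess}$. ∎

Both remaining theorems rest on one geometric series. By (7) and Lemma 5,

$$
\sum_{\lambda\in\Lambda^{\rm ess}}\mathbb P(\|T_\lambda\|>2+\epsilon)\le\frac12\sum_{m\ge1}e^{-s\max(m,D)}=\frac12\Big(D+\frac1{e^s-1}\Big)e^{-sD}.\tag{8}
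$$

*Proof of Theorem 3.* The weights $(k,0,\dots,0,-k)$ give independent real blocks whose sizes tend to infinity. By Lemma 6(b), almost surely one of them has norm greater than $2$. Thus $\delta>2+1/j$ for some random integer $j\ge1$.

By (8) and the Borel–Cantelli lemma, almost surely, for every $j$ only finitely many blocks have norm greater than $2+1/j$. So $\delta$ is a maximum over finitely many weights, and these all lie in some $\Lambda_t^{\rm ess}$. ∎

*Proof of Theorem 4.* The right side of (2) is $De^{-sD}$. If $sD\ge1$, then $1/(e^s-1)\le1/s\le D$, and (2) follows from (8) by the union bound. If $sD<1$, then $De^{-sD}>3/e>1$ and there is nothing to prove.

For $d=2$ the weights are $(k,-k)$ with $k\ge1$, and they have $\beta_\lambda=1$ and $d_\lambda=2k+1$. Summing (7) gives

$$
\frac12\sum_{k\ge1}e^{-s(2k+1)}=\frac{e^{-s}}{2(e^{2s}-1)},
$$

which is (3). ∎

**Comparison with [6].** Inequality (3) is the qubit bound of [6, Theorem 4]. The bound given there for general $d$ is the sum of a positive term and $C_d\,e^{-d(d+1)\epsilon^2/(4c^2)}$, where

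$$
C_d=e^{u}\,\frac{60+100\pi\sqrt{3d+6}}{d+2}-b,\qquad u=2\pi\sqrt{\frac{d+2}3},\qquad b\approx3855.93.
$$

We have $e^u>u^6/720>3(d+2)^3$, and the numerator of the fraction exceeds $1000$. Hence $C_d>3000(d+2)^2-b>D$, so (2) implies that bound.

## Appendix: The norm of a single Gaussian matrix

Lemma 6(a) is classical for the Ginibre ensembles [15, 16], and is due to Szarek for the GUE [17, Appendix F]. For the GOE, the references we know bound the largest eigenvalue rather than the norm, so we include a proof.

**Fact 5.** *Let $H_N$ have density (1).*

*(i) (Gordon; see [15, Theorem II.13].) For $\mathrm{RG}_N$, $\mathbb E\|H_N\|\le2$.*

*(ii) ([18].) For $\mathrm{GOE}_N$ and $\mathrm{GUE}_N$, the eigenvalues of $\sqrt N H_N$ have joint density proportional to*

$$
p(y)=e^{-\beta|y|^2/4}\prod_{i<j}|y_i-y_j|^\beta.
$$

*(iii) ([18].) For $\mathrm{GOE}_N$, $\mathrm{RG}_N$ and $\mathrm{CG}_N$, the variable $\sqrt{\beta N}\|H_N\|$ has the law of $\|J\|$. Here $J$ is real, symmetric and tridiagonal, with independent entries on and above the diagonal:*

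- *for the GOE, $J$ has size $N$, $J_{ii}\sim N(0,2)$ and $J_{i,i+1}\sim\chi_{N-i}$;*
- *for the Ginibre ensembles, $J$ has size $2N$, $J_{ii}=0$ and $J_{i,i+1}\sim\chi_{\beta(N-\lfloor i/2\rfloor)}$.*

The second matrix in (iii) is the symmetric dilation of the usual bidiagonal model, with the basis reordered.

*Proof of Lemma 6(a).* The real Ginibre case is (i). The entries of $J$ for $\mathrm{CG}_N$ are stochastically dominated by those of the upper left corner of $J$ for $\mathrm{RG}_{2N}$, and both matrices carry the scale $\sqrt{2N}$. The norm is monotone in nonnegative entries, so the complex case follows. This comparison is known; see [16, 19].

For the GOE and GUE we show that $\mathbb E\max_iy_i^2\le4N$ under the density proportional to $p$, for every real $\beta\ge1$. By dominated convergence it suffices to treat $\beta>1$. The argument is the integration by parts familiar from loop equations, applied at the extreme eigenvalue.

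The function $p$ is invariant under permutations and under $y\mapsto-y$. We may therefore condition on the cone

$$
\Omega=\{y:\ |y_j|<y_1\text{ for all }j\ge2\}.
$$

Write $x=y_1$ and, with $j$ running from $2$ to $N$,

$$
r_j=\frac1{x-y_j},\qquad R=\sum_jr_j,\qquad Q=\sum_jr_j^2.
$$

Consider the vector field $v_1=x/2-R-1/x$, $v_j=2r_j$. Using $r_j-r_k=(y_j-y_k)r_jr_k$ and $y_jr_j=xr_j-1$, we find

$$
\begin{aligned}
\operatorname{div}v&=\tfrac12+3Q+x^{-2},\\
\beta^{-1}v_1\,\partial_1\log p&=-(R-x/2)^2-R/x+\tfrac12,\\
\beta^{-1}\sum_jv_j\,\partial_j\log p&=R^2-3Q-xR+N-1.
\end{aligned}
$$

Since $r_j>1/(2x)$ and $N\ge3$, we have $R>1/x$. Therefore

$$
\frac{\operatorname{div}(pv)}{\beta p}=N-\frac{x^2}4-\Big(1-\frac1\beta\Big)\Big(\frac12+3Q\Big)-\Big(\frac Rx-\frac1{\beta x^2}\Big)\le N-\frac{x^2}4.\tag{9}
$$

It remains to show that $\int_\Omega\operatorname{div}(pv)=0$.

Note that $1/x<2r_j$. As $\beta>1$, the field $pv$ is $C^1$ in $\Omega$, is continuous up to the boundary, and has Gaussian decay. Its divergence is integrable, because the worst singularities are of order $(x-y_j)^{\beta-2}$. So the divergence theorem applies. On the faces $y_j=x$ the field $pv$ vanishes.

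By symmetry, it is enough to consider one of the remaining faces,

$$
\Gamma=\{(x,-x,z):\ z\in\mathbb R^{N-2},\ \|z\|_\infty<x\}.
$$

Its normal is parallel to $e_1+e_2$, and on it $p\,(v_1+v_2)=(x/2-R)\,p=-\beta^{-1}\partial_1p$. The identity $p(y_1,y_2,z)=p(-y_2,-y_1,-z)$ gives $\int_\Gamma\partial_1p=-\int_\Gamma\partial_2p$. Hence

$$
2\int_\Gamma\partial_1p\,dx\,dz=\int dz\int_{\|z\|_\infty}^\infty\frac{d}{dx}\,p(x,-x,z)\,dx=0,
$$

because at $x=\|z\|_\infty$ two coordinates coincide and $p$ vanishes. The total flux is thus zero, and (9) yields $\mathbb E[x^2\mid\Omega]\le4N$. By (ii), $\mathbb E\|H_N\|^2\le4$. ∎

Part (b) also follows from the Tracy–Widom limit theorems [20]. A single test vector, in the manner of [20, 21], is enough.

*Proof of Lemma 6(b).* Let $m=\lceil N^{1/3}\rceil$. Define a unit vector by

$$
u_i=\sqrt{\frac2{m+1}}\,\sin\frac{\pi i}{m+1}\quad(i\le m),\qquad u_i=0\quad(i>m).
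$$

The numbers $w_i=2u_iu_{i+1}$ are nonnegative and add up to $2\cos\frac\pi{m+1}$. With $J$ as in (iii),

$$
\|J\|\ge W:=u^TJu=\sum_{i\le m}u_i^2J_{ii}+\sum_{i<m}w_iJ_{i,i+1}.
$$

This is a sum of fewer than $2m$ independent terms with coefficients $O(1/m)$. Each $\chi$ variable in it has at least $N-m+1$ degrees of freedom.

Recall that $\mathbb E\chi_k\ge\sqrt{k-1}$, that $\operatorname{Var}\chi_k\to1/2$, and that the third absolute central moments of $\chi_k$ are bounded in $k$. For large $N$ it follows that

$$
\mathbb EW\ge2\sqrt{N-m}\,\cos\frac\pi{m+1}=2\sqrt N-O(N^{-1/6}),\qquad\operatorname{Var}W\ge\frac{(\sum_iw_i)^2}{3m}\ge\frac1m.
$$

So $2\sqrt N\le\mathbb EW+K\sqrt{\operatorname{Var}W}$ for a constant $K$ independent of $N$.

The third absolute central moments of the terms add up to $O(m^{-2})=o\big((\operatorname{Var}W)^{3/2}\big)$. This is Lyapunov's condition, so the standardized $W$ converges to $N(0,1)$ [14]. Therefore

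$$
\liminf_{N\to\infty}\mathbb P(\|H_N\|>2)\ge\mathbb P\big(N(0,1)>K\big)>0.\qquad∎
$$
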